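# The Price of Sparse Mutations in Distributed Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed evolution strategy (DES) of He et al. can save sampling time by mutating only $l$ of the $n$ coordinates. Its guarantee then loses a factor of up to $n/l$. We study how much of this loss is real when the mutated coordinates and their signs are uniformly random and the magnitudes are arbitrary. Consider reaching gradient norm $\epsilon$ with $L$-smooth samples, gradient variance $\sigma^2$ and initial gap $\Delta$, where $Q=L\Delta/\epsilon^2$ exceeds a constant. We prove three lower bounds. First, every pre-defined mutation rule needs minibatches of size $\Omega((n/l)\sigma^2/\epsilon^2)$. Second, without momentum and for $n/l\ge Q^{120}$, even an adaptive rule needs $\Omega(nQ\log(n/l))$ iterations, for any number of workers. Third, with one local step and $n\ge300l^{3/2}$, every fixed pre-defined rule needs $\Omega(n^2Q/l^{3/2})$ rounds once there are sufficiently many workers. Simple samplers attain all three bounds, the second with one worker and the third for $l\le\sqrt n$. For fixed $l$, averaging many workers is therefore slower than using one, by a worst-case factor of order at least $n/\log n$.

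## 1 Introduction

The problem studied in this paper is
$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x;\xi)],$$
where the sample functions are smooth, possibly nonconvex, and available only through their values. He et al. [1] proposed DES for this problem. In each of $T$ rounds, each of $M$ workers draws a minibatch of size $b$ and tries $K$ random mutations, keeping those that do not increase its minibatch loss. A server then averages the results.

A Gaussian mutation costs $n$ random numbers. For this reason, [1] introduced *mixture sampling*, which perturbs at most $l$ coordinates. For fixed $K$, no momentum and $b\ge\sqrt T$, Theorems 4 and 5 of [1] give, for every $M$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|=O\left(V\left[\frac{\Delta}{\alpha T^{3/4}}+\frac{\sqrt n\,\sigma+\alpha Ln}{T^{1/4}}\right]\right),\qquad V=\sqrt{1+\frac n{sl}}.\tag{1}$$
Here $\alpha$ is the initial step-size and $s\in[1,n]$ measures the denseness of the gradient. Write $Q=L\Delta/\epsilon^2$. With no noise and the best $\alpha$, bound (1) asks for $n^2Q/l$ rounds when $s=1$, whereas dense mutations need $O(nQ)$.

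The experiments in [1] show no such slowdown, and sparse mutations have the same covariance as Gaussian ones. One might therefore expect a better proof, or better mutation magnitudes, to remove the factor $V$. We show how far this can go. All our lower bounds allow any distribution of magnitudes, placed on uniformly random coordinates with uniformly random signs. Below, $Q$ exceeds an absolute constant.

- **Minibatch size.** With pre-defined mutations, DES has an error floor of order $\min\{V\sigma/\sqrt b,\sqrt{L\Delta}\}$, for all $M$, $K$ and momentum parameters. A sparse Rademacher sampler attains it. So the factor $V$ in the noise term of (1) is necessary, and the factor $\sqrt n$ can be avoided.
- **Iterations.** Without momentum and for $n/l\ge Q^{120}$, DES needs $TK=\Omega(nQ\log(n/l))$, even if the magnitudes are chosen with full knowledge of $f$. One worker with random step-sizes attains this bound.
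- **Averaging.** Let $n\ge300Kl^{3/2}$, and fix a pre-defined rule with either $K=1$ or continuously distributed mutation lengths. As $M\to\infty$, DES needs $TK=\Omega(n^2Q/l^{3/2})$. The bound is attained when $K=1$ and $l\le\sqrt n$. For fixed $l$, no guarantee that is uniform in $M$ can thus improve on the order $n^2Q$ of [1].

Section 2 reviews related work. Section 3 states the lower bounds, Section 4 gives samplers that attain them, and Section 5 concludes. The proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ the all-ones vector, $e_i$ the $i$-th basis vector, and $\mathbb I\{\cdot\}$ an indicator. We write $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related work

Random search with isotropic directions needs $O(nQ)$ iterations [2], as does the $(1+1)$ evolution strategy with the 1/5 success rule, to leading order [3]. Chayti et al. [4] obtained the same count for minibatch comparisons with $b=O(\sigma^2/\epsilon^2)$. For uniformly random coordinate directions, the analysis in [2] controls the $\ell_1$ norm of the gradient and yields $O(n^2Q)$ in the Euclidean norm. A factor $n^2$ also appears in deterministic direct search. Dodangeh et al. [5] showed that no choice of positive spanning set improves it in the standard upper bound.

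The closest lower bounds are linear in $n$. Jägersküpper [6] proved one for isotropic evolution strategies under arbitrary step-size adaptation. Xia and Yuan [7] proved that, in high dimension, every randomized algorithm needs $\Omega(nQ)$ exact function values. Dense mutations attain this order, so these results cannot separate sparse from dense sampling. To our knowledge, no lower bound superlinear in $n$ was known for DES with sparse mutations.

We borrow several ideas. Skewed noise defeats sign-based methods in the examples of Karimireddy et al. [8], and Tao et al. [9] prove $\ell_1$ lower bounds for signSGD from one-dimensional instances. Our first example also uses skewed noise, but couples the coordinates to amplify the bias in the Euclidean norm. Our second example adapts the chain of Carmon et al. [10]. The symmetry we impose on mutations follows the unbiased operators of Lehre and Witt [11]. Geometric grids of step-sizes appear in gradientless descent [12], and Dietzfelbinger et al. [13] proved a logarithmic price for mixing scales in one-dimensional blind search. The fourth-moment argument in our upper bounds comes from [1].

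## 3 Lower Bounds for DES

We use the Euclidean assumptions of [1].

**Assumption 1.** Every $F(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2.** $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 3.** All samples are independent and identically distributed, and $f(0)-\inf f\le\Delta$.

We call such a problem *admissible*. It is *noiseless* if $F$ does not depend on $\xi$. It is *$s$-dense* if $\|\nabla f(x)\|_2^4\ge s\|\nabla f(x)\|_4^4$ for all $x$. Every problem is 1-dense. Throughout, $V$ is as in (1) and $Q=L\Delta/\epsilon^2$.

### 3.1 DES with general sparse mutations

DES starts from $x_0=m_0=0$ and has a momentum parameter $\beta\in[0,1)$. Round $t$ has three steps.

1. Each worker sets $v=x_t$ and draws a minibatch $\mathcal D$ of size $b$, with average loss $f_{\mathcal D}$.
2. Each worker repeats the following $K$ times: draw a mutation $u$, and replace $v$ by $v+u$ if $f_{\mathcal D}(v+u)\le f_{\mathcal D}(v)$.
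3. The server computes the average $d_{t+1}$ of the $M$ vectors $v-x_t$. It sets $m_{t+1}=\beta m_t+(1-\beta)d_{t+1}$ and $x_{t+1}=x_t+m_{t+1}$.

Unrolling the last step gives
$$x_t=\sum_{\tau=1}^t(1-\beta^{t-\tau+1})\,d_\tau.\tag{2}$$

**Definition 1.** An *$l$-sparse rule* generates each mutation as $u=\Pi h$. The amplitude vector $h$ has at most $l$ nonzero entries, and $\Pi$ is a fresh, uniformly random signed permutation matrix. The rule is

- *adaptive* if $h$ may depend on the problem and on the whole past;
- *pre-defined* if $h$ is drawn, independently of everything else, from a law with $\mathbb E\|h\|<\infty$ that is fixed in advance for each round and local iteration;
- *continuous* if it is pre-defined and each $h$ is a random vector times an independent positive scalar whose law has no atoms.

The samplers of [1] use $u=\alpha\sqrt{n/l}\sum_{j=1}^lz_je_{r_j}$, with independent uniform indices $r_j$ and Gaussian or Rademacher $z_j$. With any fixed step-size schedule, both are pre-defined $l$-sparse rules. The Gaussian one is continuous.

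### 3.2 Minibatch size

**Theorem 1.** *Let $1\le l,s\le n$ and $b\ge1$ be integers. There is an admissible $s$-dense problem with convex sample functions such that, for every pre-defined $l$-sparse rule and all $M,K,\beta,t$,*
$$\mathbb E\|\nabla f(x_t)\|\ge c\min\left\{\frac{V\sigma}{\sqrt b},\ \sqrt{L\Delta}\right\}.$$

**Remark (Source of the floor).** A minibatch gradient has error at most $\sigma/\sqrt b$, yet the floor can be $\sqrt{n/l}$ times larger. Sparse comparisons react to the signs of small partial derivatives. A weak bias spread over all coordinates can therefore outweigh a strong signal on a few.

### 3.3 Number of iterations

**Theorem 2.** *Let $Q\ge C$, $n/l\ge Q^{120}$ and $\beta=0$. There is a noiseless admissible problem such that, for every adaptive $l$-sparse rule and all $M,K,T$ with $TK\le c\,nQ\log(n/l)$,*
$$\mathbb P\Big\{\min_{t\le T}\|\nabla f(x_t)\|\ge\epsilon\Big\}\ge\frac12.$$

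**Remark (Adaptivity).** Each link of the hard chain has coordinates at $\Theta(\log(n/l))$ different scales. A sparse mutation can serve only a bounded number of scales on average. Most scales need attention at the same time, so knowing $f$ does not help in choosing the step-size. We have not optimized the exponent 120.

### 3.4 Averaging many workers

**Theorem 3.** *Let $Q\ge C$, $n\ge300Kl^{3/2}$, $\beta\in[0,1)$ and $TK\le c\,n^2Q/l^{3/2}$. Fix a pre-defined $l$-sparse rule, and assume that $K=1$ or that the rule is continuous. There is a noiseless admissible problem, independent of $M$, on which*
$$\lim_{M\to\infty}\mathbb P\Big\{\min_{t\le T}\|\nabla f(x_t)\|\ge\epsilon\Big\}=1.$$

**Remark (Mechanism).** The objective contains a smoothed version of "twice the median minus the mean" of the coordinates. From a constant vector, raising a few coordinates lowers this quantity, while raising all of them increases it. Each worker does the former, and averaging turns it into the latter. Only mutations below the smoothing scale escape this effect, and they move slowly.

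**Remark (Number of workers).** For mixture Rademacher sampling with $K=1$, polynomially many workers suffice. Suppose the step-sizes are deterministic and lie in $[\epsilon/(\rho L),\rho\epsilon/L]$. Then the problem can be chosen so that the probability is at least $1/2$ whenever $M\ge C_ln^5T^4\rho^6$, where $C_l$ depends only on $l$. Appendix C proves this as well.

## 4 Sampling Schemes That Attain the Bounds

In this section, $z$ has independent entries $\pm\sqrt{n/l}$ on a uniformly random set of $l$ coordinates, and zeros elsewhere. This is the mixture Rademacher sampler of [1], except that the indices are drawn without replacement. We take $K=1$ and $\beta=0$.

### 4.1 A constant step-size

**Theorem 4.** *On an admissible $s$-dense problem, DES with $K=1$, $\beta=0$ and mutations $u=\alpha z$ satisfies, for every $M$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le CV\left[\frac{\Delta}{\alpha T}+\frac{\sigma}{\sqrt b}+\alpha Ln\left(\frac1{\sqrt l}+\frac1M\right)\right]+2\alpha Ln.$$

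**Remark (Tightness).** Letting $\alpha\to0$ and $\alpha T\to\infty$ leaves $CV\sigma/\sqrt b$, which matches the first term in Theorem 1. The second term is trivially attainable, since $\|\nabla f(0)\|\le\sqrt{2L\Delta}$.

Now let $s=1$, $l\le\sqrt n$, $M\ge\sqrt l$ and $b\ge C(n/l)\sigma^2/\epsilon^2$. The step-size $\alpha=c\epsilon l/(Ln^{3/2})$ reaches accuracy $\epsilon$ in $O(n^2Q/l^{3/2})$ rounds. This matches Theorem 3 and improves the noiseless count of [1] by a factor $\sqrt l$.

### 4.2 Random step-sizes for one worker

**Theorem 5.** *Let $M=K=1$, $\beta=0$ and $J=\lceil\log_2V\rceil+2$. In each round use $u=\alpha z$, with $\alpha$ drawn uniformly from $\{2^{-j}V\epsilon/(Ln):0\le j<J\}$. On an admissible $s$-dense problem, if*
$$T\ge CnJQ\qquad\text{and}\qquad b\ge C\left(V^2\sigma^2/\epsilon^2+V^4\right),$$
*then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le2\epsilon$. On noiseless problems, $b=1$ suffices.*

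**Remark (One worker versus many).** Fix $l$, and let $K=1$ and $\sigma=0$. One worker needs $O(nQ\log n)$ rounds. By Theorem 3, every fixed pre-defined rule needs $\Omega(n^2Q)$ rounds when sufficiently many workers are averaged.

**Corollary 1.** *Let $Q\ge C$, $Q^{120}\le n/l\le\sigma^2/\epsilon^2$ and $\beta=0$. Consider all pre-defined $l$-sparse rules and all $M,K,b,T$ that guarantee $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\epsilon$ on every admissible problem. The least cost $bKT$ per worker is*
$$\Theta\left(\frac{n^2}{l}\log\frac nl\cdot\frac{\sigma^2L\Delta}{\epsilon^4}\right).$$

The lower bound multiplies Theorem 1 with $s=1$ and Theorem 2 at accuracy $3\epsilon$. The upper bound is Theorem 5 at accuracy $\epsilon/2$. Dense mutations cost $O(n\sigma^2L\Delta/\epsilon^4)$, by Theorem 4 with $l=n$. In this regime, sparse mutations thus need $\Omega((n/l)\log(n/l))$ times as many evaluations.

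## 5 Conclusion

The worst-case slowdown of mixture sampling is real. It appears in the minibatch size for any number of workers. In the iteration count it can be reduced to a logarithm with one worker, but becomes polynomial when many workers are averaged.

These results concern DES with symmetric mutations. They do not cover methods that choose coordinates adaptively or use another server rule. They are also consistent with the experiments of [1], since $V=O(1)$ on dense problems. We leave open the iteration complexity for small $M\ge2$, its exact order for large $M$ when $l>\sqrt n$, and whether Theorem 2 holds when $Q$ is large relative to $n/l$.

## References

[1] X. He, Z. Zheng, C. Chen, Y. Zhou, C. Luo, and Q. Lin, "Distributed evolution strategies for black-box stochastic optimization," arXiv:2204.04450, 2022.

[2] E. H. Bergou, E. Gorbunov, and P. Richtárik, "Stochastic three points method for unconstrained smooth minimization," *SIAM J. Optim.*, vol. 30, 2020.

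[3] X. He, "On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization," arXiv:2612.24510, 2026.

[4] E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, and M. Jaggi, "Stochastic optimization with random search," arXiv:2510.15610, 2025.

[5] M. Dodangeh, L. N. Vicente, and Z. Zhang, "On the optimal order of worst case complexity of direct search," *Optim. Lett.*, vol. 10, 2016.

[6] J. Jägersküpper, "Algorithmic analysis of a basic evolutionary algorithm for continuous optimization," *Theoret. Comput. Sci.*, vol. 379, 2007.

[7] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[8] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[9] H. Tao, D. Yu, and L. Zhang, "When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds," arXiv:2605.06615, 2026.

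[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[11] P. K. Lehre and C. Witt, "Black-box search by unbiased variation," *Algorithmica*, vol. 64, 2012.

[12] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang, "Gradientless descent: High-dimensional zeroth-order optimization," *ICLR*, 2020.

[13] M. Dietzfelbinger, J. E. Rowe, I. Wegener, and P. Woelfel, "Tight bounds for blind search on the integers and the reals," *Combin. Probab. Comput.*, vol. 19, 2010.

# Supplementary Appendices

The hard problems are built in normalized units and then rescaled. Appendix E contains the rescaling and the moment estimates.

Appendices A and C use the function $H$ given by $H(a)=e^{a-1}$ for $a\le1$ and $H(a)=a$ for $a\ge1$. It is positive, convex and strictly increasing, and both $H$ and $H'$ are 1-Lipschitz.

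## Appendix A: Proof of Theorem 1

**Construction.** Let $\kappa=40\min\{\sqrt{sl},\sqrt n\}$, and define
$$A(x)=\frac1{\sqrt s}\sum_{i=1}^sx_i,\qquad Y(x)=\frac\kappa n\sum_{i=1}^nx_i,\qquad D=1+A+Y.$$
Let $p=1/(20b)$. Let $\xi=2$ with probability $1-p$, and $\xi=-2(1-p)/p$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2\le80b$. Set
$$F(x;\xi)=H(D(x))-\xi Y(x),$$
so that $f=H\circ D$.

We have $1\le\|\nabla D\|\le41$. Hence each sample function is convex and $41^2$-smooth, and $\|\nabla f\|\ge1$ wherever $D\ge1$. The gap is 1, and the variance is at most $80b\kappa^2/n\le Cb/V^2$. The vector $g=\nabla D$ has $s$ entries equal to $\|g\|_\infty$, so $\|g\|_4^4\le\|g\|_\infty^2\|g\|^2\le\|g\|^4/s$. The problem is therefore $s$-dense.

**One mutation.** Condition on all amplitude vectors. For a mutation $u=\Pi h$, write $A=A(u)$, $Y=Y(u)$ and $r=\kappa\|h\|/n$. By Lemma 2,
$$\mathbb EY_+\ge r/4,\qquad\mathbb EY^2=r^2,\qquad\mathbb E|A|\le r/40.$$

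Call a minibatch *typical* if all its samples equal 2. This has probability at least $19/20$, independently of $u$. On a typical minibatch, the change in loss differs from $-2Y$ by at most $|Y|+|A|$. So if $|Y|>|A|$, the mutation is accepted exactly when $Y>0$.

Whatever the decision, $(A+Y)\mathbb I\{\text{accepted}\}\ge Y_+-|Y|-|A|$. We use this bound when $|Y|\le|A|$ or the minibatch is atypical. In all cases, the worker's value of $D$ changes by
$$(A+Y)\,\mathbb I\{\text{accepted}\}\ \ge\ Y_+-\big(2|A|+|Y|\,\mathbb I\{\text{atypical}\}\big).\tag{3}$$

**Summation.** Since $D$ is affine, (2) expresses $D(x_t)-1$ as a sum of these changes with fixed nonnegative weights. Let $P$, $N$ and $S$ be the corresponding weighted sums of $Y_+$, of the bracket in (3), and of $r$. Then
$$D(x_t)-1\ge P-N,\qquad\mathbb EP\ge S/4,\qquad\mathbb EN\le S/10.$$
Minkowski's inequality gives $\mathbb EP^2\le S^2$. By Cauchy–Schwarz,
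$$0.15\,S\le\mathbb E[P-N]\le\mathbb E\big[P\,\mathbb I\{P\ge N\}\big]\le S\sqrt{\mathbb P\{P\ge N\}}.$$
Thus $\mathbb P\{D(x_t)\ge1\}\ge1/50$, which also holds when $S=0$ because then $x_t=0$. Applying Lemma 3 with $\epsilon=c\min\{V\sigma/\sqrt b,\sqrt{L\Delta}\}$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Construction.** Let $J=\lfloor\frac1{20}\log_2(n/l)\rfloor$, $\lambda=2^J$ and $q=\lfloor cQ\rfloor$. Then $\lambda^{20}\le n/l$ and $2\le q\le(2\lambda)^{1/6}$. Since $Q\ge C$, we may assume that $\lambda$ exceeds any given constant.

Choose disjoint blocks of coordinates $S_1,\dots,S_q$. For each $g=J,\dots,2J-1$, every block contains $4^g$ coordinates of weight $w_i=2^{-g}/\sqrt J$. The blocks fit because $q\lambda^4\le n$. All other coordinates have weight zero. A weight $w$ occurs $1/(Jw^2)$ times in each block, and
$$\sum_{i\in S_j}w_i^2=1,\qquad w_i\le\frac1\lambda,\qquad\sum_iw_i\le q\lambda^2.$$

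Let $\phi(a)=\int_{-\infty}^a(3-|\tau-2|)_+\,d\tau$. Then $0\le\phi\le9$ and $0\le\phi'\le3$. Also $\phi(0)=1/2$, $\phi(2)=9/2$, and $\phi'(a)\ge a+1$ for $a\le2$. Let $\psi$ equal 0 on $(-\infty,3]$ and 1 on $[4,\infty)$, with $\psi'$ a symmetric tent of height 2 in between. Put $z_0=4$, $z_{q+1}=0$ and $R=120\sqrt q$, and define
$$z_j(x)=\sum_{i\in S_j}w_i^2\phi(x_i/w_i),\qquad G=\sum_{j=1}^q\psi(z_{j-1})z_j,$$
$$\chi(x)=1-\psi(2+2\|x\|/R),\qquad f(x)=\tfrac12\|x\|^2-\chi(x)G(x).$$

**Smoothness and gap.** We have $0\le G\le9q$, so the gap is at most $9q$. Moreover,
$$\frac{\partial G}{\partial z_j}=\psi(z_{j-1})+\psi'(z_j)z_{j+1}\in[0,19],\qquad0\le\partial_iG\le57w_i,\qquad\|\nabla G\|\le57\sqrt q.$$
The gradients $\nabla z_j$ have disjoint supports and norm at most 3, and each is 1-Lipschitz in the variables of its own block. Each $\partial G/\partial z_j$ is a $C$-Lipschitz function of three consecutive $z$'s. Hence $\nabla G$ is $C$-Lipschitz. Finally, $\|\nabla\chi\|\le C/R$ and $\nabla\chi$ is $C/R^2$-Lipschitz. The product rule shows that $f$ is $C$-smooth.

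**Large gradients.** We claim that
$$z_q(x)<4\quad\Longrightarrow\quad\|\nabla f(x)\|\ge1/3.\tag{4}$$
If $\|x\|>R/2$, then $\langle\nabla f(x),x\rangle\ge\|x\|^2-57\sqrt q\,\|x\|\ge3\|x\|$, because $\chi$ decreases radially.

Otherwise $\nabla f=x-\nabla G$. Take the first $j$ with $z_j<4$, so that $\partial G/\partial z_j\ge1$. Every $i\in S_j$ with $x_i\le2w_i$ has $\partial_if\le x_i-w_i\phi'(x_i/w_i)\le-w_i$. The remaining coordinates of $S_j$ have total squared weight at most $z_j/\phi(2)<8/9$. This proves (4).

**Accepted moves.** The ball $\|x\|\le R$ equals the sublevel set $\{f\le R^2/2\}$. It is convex and $\beta=0$, so all worker and server iterates stay in it. Every accepted move satisfies
$$\|x+u\|^2-\|x\|^2\le2\big(G(x+u)-G(x)\big)_+.\tag{5}$$
This is trivial if the norm decreases. Otherwise it follows from $0\le\chi(x+u)\le\chi(x)\le1$ and $G\ge0$.

We measure progress with the convex functions $U_j(x)=\sum_{i\in S_j}w_i|x_i|$. They satisfy $z_j\le\frac12+3U_j$ and $\sum_jU_j^2\le\|x\|^2$.

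Call a block $j\ge2$ *dormant* at $x$ if $U_{j-1}(x)\le1/2$ and $U_j(x)\le1/2$. Changing one coordinate of a dormant block keeps $z_{j-1}$ and $z_j$ at most 3, so it leaves $G$ unchanged.

**Lemma 1.** *Fix $\|x\|\le R$ and an $l$-sparse $h$. Let $x^+$ be the result of one local iteration from $x$ with $u=\Pi h$. There are nonnegative random variables $I_j,Z_j$ such that $U_j(x^+)\le U_j(x)+I_j+Z_j$ and*
$$I_j\le\frac C\lambda,\qquad\mathbb EI_j\le\nu:=\frac{C}{nJ},\qquad\sum_j\mathbb EZ_j\le\frac{Cq^2}{\lambda n}.$$
*Moreover, $I_j=0$ if block $j$ is dormant at $x$.*

*Proof.* Let $r=\|h\|$, which we may assume positive, and let $\theta=\lambda^{-5}$. For $i\in S_j$ put
$$\delta_i=(|x_i^+|-|x_i|)_+,\qquad\Gamma_i=|G(x+u_ie_i)-G(x)|.$$
Then $\delta_i\le|u_i|$ and $\Gamma_i\le171\min\{w_i|u_i|,w_i^2\}$. Also $\Gamma_i=0$ if the block is dormant.

Suppose $\delta_i>0$. Then the move was accepted, $r\le2R$, and $(x_i+u_i)^2-x_i^2\ge\delta_i|u_i|$. Inequality (5) gives
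$$\delta_i|u_i|+r^2-u_i^2\le2\Gamma_i+X_i,\qquad X_i:=2\Big|\sum_{k\ne i}x_ku_k\Big|+114\sum_{k\ne i}w_k|u_k|.$$
If also $X_i\le\theta r^2$, there are two cases.

- If $u_i^2\le r^2/2$, then $r^2/4\le2\Gamma_i$. So the block is not dormant, and $r^2\le1368\,w_i|u_i|$.
- If $u_i^2>r^2/2$, then $\delta_i|u_i|\le2\Gamma_i+2\theta u_i^2$. So $\delta_i\le\min\{|u_i|,2\Gamma_i/|u_i|\}+4\theta R$.

Hence $\sum_{i\in S_j}w_i\delta_i\le I_j+Z_j$, where
$$Z_j=\sum_{i\in S_j}w_i\Big(|u_i|\,\mathbb I\{X_i>\theta r^2\}+4\theta R\,\mathbb I\{u_i^2>r^2/2\}\Big),$$
and where $I_j=0$ for a dormant block, and otherwise
$$I_j=\sum_{i\in S_j}w_i|u_i|\,\mathbb I\{r^2\le1368w_i|u_i|\}+\sum_{i\in S_j}w_i\min\Big\{|u_i|,\frac{342w_i^2}{|u_i|}\Big\}\mathbb I\{u_i^2>r^2/2\}.$$

The first sum in $I_j$ is at most $r$, and it vanishes unless $r\le C/\lambda$. The second sum has at most one nonzero term, which is at most $Cw_i^2$. So $I_j\le C/\lambda$.

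Each entry $h_a$ lands on a given coordinate with probability $1/n$, and the $J$ distinct weights $w$ form a geometric sequence. The first sum therefore has mean
$$\frac1{nJ}\sum_a|h_a|\sum_w\frac1w\,\mathbb I\Big\{\frac1w\le\frac{1368|h_a|}{r^2}\Big\}\le\frac C{nJ}\sum_a\frac{h_a^2}{r^2}=\frac C{nJ}.$$
At most one entry has $h_a^2>r^2/2$. The second sum therefore has mean at most
$$\frac1{nJ}\sum_w\min\Big\{\frac{|h_a|}w,\frac{342w}{|h_a|}\Big\}\le\frac C{nJ}.$$

It remains to bound $Z_j$. Condition on the entry that lands on coordinate $i$. Lemma 2 in dimension $n-1$ bounds the conditional mean of $X_i$ by $C(R+q\lambda^2)r/\sqrt n\le Cq\lambda^2r/\sqrt n$. By Markov's inequality and $\sqrt{l/n}\le\lambda^{-10}$,
$$\mathbb E\big[|u_i|\,\mathbb I\{X_i>\theta r^2\}\big]\le\frac{\sqrt l\,r}n\cdot\frac{Cq\lambda^2}{\theta r\sqrt n}\le\frac{Cq}{\lambda^3n}.$$
Also $\mathbb P\{u_i^2>r^2/2\}\le1/n$. Multiplying by $w_i$ and using $\sum_iw_i\le q\lambda^2$ gives the last bound. ∎

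**Moving barriers.** Let $k$ count local iterations from the start of the run, so that $x_t$ is at time $k=tK$. For $\gamma\in\{0,1/8\}$ define
$$a_j(k)=\Big(\nu k-\frac{j-1}8\Big)_+,\qquad\Phi_k^\gamma(x)=\sum_j\big(U_j(x)-a_j(k)-\gamma\big)_+^2.$$
Each $\Phi_k^\gamma$ is convex, and is at most $R^2$ on the ball. Call $x$ *orderly* at time $k$ if $U_j(x)\le a_j(k)+1/4$ for all $j$.

At an orderly point, $a_j(k+1)-a_j(k)\ge\mathbb EI_j$ for every $j$. Indeed, if $\nu k\ge(j-1)/8$, the left side equals $\nu$. Otherwise $j\ge2$, $a_j(k)=0$ and $a_{j-1}(k)<1/8$, so block $j$ is dormant.

Put $y_j=U_j(x)-a_j(k)-\gamma$. The new $j$-th positive part is at most $R$, and also at most $(y_j+I_j-\mathbb EI_j)_++Z_j$. Its square is therefore at most $(y_j+I_j-\mathbb EI_j)_+^2+2RZ_j$. For centered $W$ we have $\mathbb E(y+W)_+^2\le y_+^2+\mathbb EW^2$, and here $\mathbb EI_j^2\le C\nu/\lambda$. So at orderly points, for every $h$,
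$$\mathbb E\,\Phi_{k+1}^\gamma(x^+)\le\Phi_k^\gamma(x)+\rho,\qquad\rho:=\frac{Cq^3}{\lambda n}.\tag{6}$$

**One round.** Suppose $\Phi_{tK}^0(x_t)\le1/64$. Then $x_t$ is orderly and $\Phi_{tK}^{1/8}(x_t)=0$. Stop a worker when it first fails to be orderly, at which point $\Phi^{1/8}>1/64$. By (6) and Markov's inequality, this happens during the round with probability at most $64K\rho$.

Apply (6) with $\gamma=0$ to the stopped worker, and use $\Phi^0\le R^2$ on the failure event. This bounds the mean of $\Phi^0$ at the worker's output. Convexity passes the bound to the server's average, so, conditionally on the past,
$$\mathbb E\,\Phi_{(t+1)K}^0(x_{t+1})\le\Phi_{tK}^0(x_t)+K\rho(1+64R^2).$$

**All rounds.** Let $TK\le(q-1)/(8\nu)$. Stop the server when $\Phi^0$ first exceeds $1/64$. Since $\Phi_0^0(0)=0$, this happens by round $T$ with probability at most
$$64\,TK\rho\,(1+64R^2)\le Cq^5J/\lambda\le CJ\lambda^{-1/6}\le1/2.$$
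Otherwise $U_q(x_t)\le1/8$ for all $t\le T$, because $a_q(tK)=0$. Then $z_q(x_t)<4$, and (4) gives $\|\nabla f(x_t)\|\ge1/3$.

Finally, $(q-1)/(8\nu)\ge c\,nQ\log(n/l)$. Applying Lemma 3 with $3\epsilon$ in place of $\epsilon$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

**A smooth median.** Let $N=n-1$, $\kappa=16\sqrt l$ and $\delta=\kappa/N$. Write $x=(x_1,x')$ with $x'\in\mathbb R^N$, and let $\bar y$ denote the mean of the entries of $y\in\mathbb R^N$.

Let $g:\mathbb R^3\to\mathbb R$ be the median of three numbers, averaged over a uniform perturbation from $[-\delta,\delta]^3$. The function $g$ is symmetric, odd, and 1-Lipschitz in the maximum norm. It satisfies $g(y+a\mathbf 1)=g(y)+a$ and $|g(a,0,0)|\le\delta$.

Its gradient is $C/\delta$-Lipschitz. Indeed, the median has bounded gradient almost everywhere, and shifting the uniform density by $v$ changes it by at most $\|v\|_1/\delta$ in $L^1$.

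For $y\in\mathbb R^N$ define
$$\mu(y)=\frac1{N^3}\sum_{i,j,k}g(y_i,y_j,y_k),\qquad\gamma(y)=1-\exp\big(-\|y-\bar y\mathbf 1\|^2\big).$$
Then $\mu(y+a\mathbf 1)=\mu(y)+a$ and $|\partial_i\mu|\le3/N$. Since $N^{-3}\sum_{i,j,k}(v_i^2+v_j^2+v_k^2)=3\|v\|^2/N$, Cauchy–Schwarz shows that $\nabla\mu$ is Lipschitz with constant $C/(\delta N)=C/\kappa$. The function $\gamma$ takes values in $[0,1]$ and has bounded gradient and Hessian. It only serves to break ties.

**Construction.** Let $q=cQ$, and let $\eta\in(0,l^{3/2}/n^2]$ be chosen below. Define
$$W(x)=x_1+\kappa\big(2\mu(x')-\overline{x'}\big)+\eta\gamma(x'),\qquad f(x)=H\big(q+2+W(x)\big).$$
Both $W$ and $\nabla W$ are $C$-Lipschitz. Hence $f$ is $C$-smooth, with gap $q+2$. Wherever $W\ge-q-1$ we have $\|\nabla f\|\ge\partial_1f=1$. Comparing values of $f$ is the same as comparing values of $W$.

Let $\Sigma$ be the plane of points $x$ for which $x'$ is a constant vector, and let $\ell(x)=x_1+\kappa\overline{x'}$. Then
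$$W(x+v)=\ell(x)+W(v)\qquad\text{for }x\in\Sigma,\ v\in\mathbb R^n.$$
A worker started anywhere in $\Sigma$ therefore makes the same decisions as a worker started at 0. We call the latter *ideal*.

Let $\hat d_{t+1}$ be the mean displacement of an ideal worker in round $t$. By permutation symmetry, $\hat d_{t+1}\in\Sigma$. We claim that
$$\ell(\hat d_{t+1})\ge-1600\,Kl^{3/2}/n^2.\tag{7}$$

**Proof of (7).** Fix the ideal worker's current position $v$ and the amplitude vector $h$. Put $Y=\kappa\overline{u'}$ and $\Delta\mu=\mu(v'+u')-\mu(v')$. The mutation is accepted exactly when $Y\ge Z$, where
$$Z=u_1+2\kappa\Delta\mu+\eta\big(\gamma(v'+u')-\gamma(v')\big).$$
For all real numbers, $Y\,\mathbb I\{Y\ge Z\}\ge Y_+-|Z|$. Lemma 2 gives
$$\mathbb EY_+\ge\frac{\kappa\|h\|}{2N}\Big(\frac1{\sqrt3}-\frac{\sqrt l}n\Big)\ge\frac{\kappa\|h\|}{4n},\qquad2\,\mathbb E|u_1|\le\frac{\kappa\|h\|}{8n}.$$
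Since $\ell(u)=u_1+Y$, it follows that
$$\mathbb E\big[\ell(u)\,\mathbb I\{\text{accepted}\}\big]\ge\frac{\kappa\|h\|}{8n}-2\kappa\,\mathbb E|\Delta\mu|-\eta.\tag{8}$$

To bound $\Delta\mu$, let $P$ be the support of $u'$. Classify the triples $(i,j,k)$ by how many of their three positions hold an index in $P$. Triples with none do not change.

*At least two positions.* Such a triple changes by at most $|u_i|+|u_j|+|u_k|$. These triples contribute at most $6l\|h\|_1/N^2$ in total.

*Exactly one position,* say $i\in P$. Such a triple changes by $g(u_i,0,0)$, plus an error of at most $2(|v_i|+|v_j|+|v_k|)$. The main terms contribute
$$\frac{3(N-|P|)^2}{N^3}\sum_{i\in P}g(u_i,0,0).$$
Given the magnitudes $|u_i|$, the summands are independent, symmetric and bounded by $\delta$. So this expression has mean absolute value at most $3\delta\sqrt l/N$. Since $\mathbb E\sum_{i\in P}|v_i|\le l\|v\|_1/n$, the errors contribute at most $18l\|v\|_1/N^2$ in mean.

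Let $S$ be the sum of $\mathbb E\|h\|$ over the $K$ iterations of the round. At each iteration, $\mathbb E[\|h\|_1+\|v\|_1]\le\sqrt l\,S$. Hence, unconditionally,
$$\mathbb E|\Delta\mu|\le\frac{3\delta\sqrt l}N+\frac{18l^{3/2}S}{N^2}.$$
Summing (8) over the round yields
$$\ell(\hat d_{t+1})\ge\kappa S\left(\frac1{8n}-\frac{36Kl^{3/2}}{N^2}\right)-K\left(\frac{1536\,l^{3/2}}{N^2}+\eta\right).$$
The first bracket is nonnegative because $n\ge300Kl^{3/2}$. The second is at most $1600l^{3/2}/n^2$. This proves (7).

Define $\hat x_t\in\Sigma$ by (2), with $\hat d_\tau$ in place of $d_\tau$. If $TK\le qn^2/(1600l^{3/2})$, then (7) gives
$$W(\hat x_t)=\ell(\hat x_t)\ge-q\qquad\text{for all }t\le T.\tag{9}$$

**Excluding ties.** Fix a mutation $u$, and let $v$ be the sum of a fixed subset of the same worker's earlier mutations in that round. If $u=0$, the decision has no effect. If $u\ne0$ and $u'=0$, then $W(v+u)-W(v)=u_1\ne0$.

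If $u'\ne0$, then $u'$ is not a constant vector, since $l<N$. We then have $\gamma(v'+u')\ne\gamma(v')$ almost surely. For $K=1$ this holds because $v=0$. For a continuous rule it holds because the equation $\gamma(v'+au')=\gamma(v')$ has at most one nonzero solution $a$.

A tie $W(v+u)=W(v)$ thus determines $\eta$ as a function of $(v,u)$. This random variable has at most countably many atoms. There are finitely many rounds, iterations and subsets, so we can choose $\eta$ outside all these atoms. Almost surely, every comparison of a nonzero mutation by an ideal worker is then strict.

**Passing to the limit.** We show by induction that $d_t\to\hat d_t$, and hence $x_t\to\hat x_t$, in probability as $M\to\infty$. Couple each worker with an ideal worker that uses the same mutations. Let $\tilde d_{t+1}$ be the average displacement of the ideal workers. The law of large numbers gives $\tilde d_{t+1}\to\hat d_{t+1}$.

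By strictness and continuity, almost every mutation sequence has a radius $r_*>0$ such that all starting points at distance less than $r_*$ from $\hat x_t$ produce the ideal decisions. On the event $\|x_t-\hat x_t\|\le r$, therefore,
$$\|d_{t+1}-\tilde d_{t+1}\|\le\frac1M\sum_{\text{workers}}\mathbb I\{r_*\le r\}\sum_k\|u^{(k)}\|,$$
where the $u^{(k)}$ are the worker's $K$ mutations. The mean of the right side does not depend on $M$, and it tends to zero with $r$ by dominated convergence. This completes the induction.

By (9), with probability tending to one, $W(x_t)\ge-q-1$ and so $\|\nabla f(x_t)\|\ge1$ for all $t\le T$. Lemma 3 completes the proof. ∎

**The explicit number of workers.** Consider mixture Rademacher sampling with $K=1$, as in the remark after Theorem 3. Constants with subscript $l$ depend only on $l$. In normalized units, nonzero entries of $u$ have size at least $c/\rho$, and $\mathbb E\|u\|^2\le C\rho^2n$. If $u'\ne0$, then $\gamma(u')\ge c/\rho^2$.

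Up to permutations of $u'$, at most $C_lT$ different mutations can occur. For each one with $u'\ne0$, the values of $\eta$ with $|W(u)|<\omega$ form an interval of length at most $C\omega\rho^2$. So some permitted $\eta$ gives
$$|W(u)|\ge\omega:=\frac{c_l}{n^2T\rho^2}\qquad\text{for all nonzero mutations }u.$$

All decisions in round $t$ are then ideal if $\|x_t-\hat x_t\|\le c\omega$. By (2) and induction, this holds for all $t\le T$ on the event $\sum_{t\le T}\|\tilde d_t-\hat d_t\|\le c\omega$. On that event, (9) gives $W(x_t)\ge-q-1$. The sum has mean at most $CT\rho\sqrt{n/M}$. By Markov's inequality, the event has probability at least $1/2$ when $M\ge C_ln^5T^4\rho^6$. ∎

## Appendix D: Proof of Theorems 4 and 5

Condition on $x=x_t$, and write $g=\nabla f(x)$ and $X=\langle g,z\rangle$. We have $\|z\|^2=n$ and $\mathbb E[zz^\top]=I$. Also $\mathbb Ez_i^4=n/l$, and $\mathbb Ez_i^2z_j^2\le1$ for $i\ne j$. Hence
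$$\mathbb EX^4\le\frac nl\|g\|_4^4+3\|g\|^4\le3V^2\|g\|^4.$$
Together with Cauchy–Schwarz, this gives
$$\mathbb E|X|^3\le2V\|g\|^3,\qquad\mathbb E\big[X^2\,\mathbb I\{|X|>\tau\}\big]\ge\tfrac34\|g\|^2\quad\text{if }\|g\|\ge2\tau.\tag{10}$$

**Proof of Theorem 4.** Let $A=\alpha X$ and $\tau=\alpha Ln$. Split the change in loss into odd and even parts:
$$f_{\mathcal D}(x\pm u)-f_{\mathcal D}(x)=\pm(A+O)+E,\qquad|E|\le\alpha\tau/2.$$
Let $\iota_\pm$ indicate the acceptance of $\pm u$. We claim that
$$A(\iota_+-\iota_-)\le-|A|\,\mathbb I\{|X|>\tau\}+4|O|.\tag{11}$$
This is immediate if $|A|\le2|O|$. Otherwise $A+O$ has the sign of $A$, so the left side is nonpositive. If also $|X|>\tau$, then $|A+O|>|E|$, and the left side equals $-|A|$.

If $\|g\|\ge2\tau$, then (10) and Cauchy–Schwarz give
$$\mathbb E\big[|X|\,\mathbb I\{|X|>\tau\}\big]\ge\frac{(3\|g\|^2/4)^2}{2V\|g\|^3}\ge\frac{\|g\|}{4V}.$$
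In all cases, this mean is therefore at least $(\|g\|-2\tau)/(4V)$.

Next we bound $O$. Let $R(u)=f_{\mathcal D}(x+u)-f_{\mathcal D}(x)-\langle\nabla f_{\mathcal D}(x),u\rangle$. Then
$$O=\langle\nabla f_{\mathcal D}(x)-g,u\rangle+\tfrac12\big(R(u)-R(-u)\big).$$
The first term has mean absolute value at most $\alpha\sigma/\sqrt b$.

For the second term, condition on $\mathcal D$ and on the support of $u$, and put $a=\alpha\sqrt{n/l}$. Flipping the $i$-th sign changes $R$ by at most $2a|\partial_iR(u)|+2La^2$, and $\|\nabla R(u)\|\le La\sqrt l$. The Efron–Stein inequality for uniform signs bounds the variance by one quarter of the sum of the mean squared changes under single flips. So $R(u)$ has variance at most $4lL^2a^4$. Since $R(u)$ and $R(-u)$ have the same law,
$$\mathbb E|O|\le\frac{\alpha\sigma}{\sqrt b}+\frac{2L\alpha^2n}{\sqrt l}.$$

The workers are independent given $x$, and $\|\mathbb E[u\iota_+]\|\le\alpha$ because $\mathbb E[uu^\top]=\alpha^2I$. Thus $\mathbb E\|d_{t+1}\|^2\le\alpha^2(1+n/M)$. By symmetry, $\mathbb E\langle g,d_{t+1}\rangle=\frac12\mathbb E[A(\iota_+-\iota_-)]$. Smoothness and (11) now yield
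$$\mathbb Ef(x_{t+1})-f(x)\le-\frac{\alpha(\|g\|-2\tau)}{8V}+\frac{2\alpha\sigma}{\sqrt b}+\frac{4L\alpha^2n}{\sqrt l}+\frac{L\alpha^2}2\Big(1+\frac nM\Big).$$
Summing over $t$ and rearranging proves the theorem. ∎

**Proof of Theorem 5.** Let $D=f(x+u)-f(x)$ and $e=f_{\mathcal D}(x+u)-f_{\mathcal D}(x)-D$. The minibatch decision can differ from the exact one only if $|D|\le|e|$. Hence
$$f(x_{t+1})-f(x)\le-(-D)_++|e|.\tag{12}$$

Write $\tau=\alpha Ln$. It ranges over a dyadic grid whose largest value is $V\epsilon$ and whose smallest is at most $\epsilon/2$. By smoothness and the symmetry of $X$,
$$\mathbb E(-D)_+\ge\frac1{2LnJ}\,\mathbb E\sum_\tau\tau\big(|X|-\tau/2\big)_+.$$
If $|X|>\epsilon/2$, the largest grid value $\tau\le|X|$ contributes at least $\frac14|X|\min\{|X|,V\epsilon\}$ to the sum. If $\|g\|\ge\epsilon$, then Cauchy–Schwarz and (10) give
$$\mathbb E\big[|X|\min\{|X|,V\epsilon\}\,\mathbb I\{|X|>\epsilon/2\}\big]\ge\frac{(3\|g\|^2/4)^2}{\mathbb E[X^2+|X|^3/(V\epsilon)]}\ge\frac3{16}\epsilon\|g\|.$$
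In all cases, therefore,
$$\mathbb E(-D)_+\ge\frac{\epsilon(\|g\|-\epsilon)}{50LnJ}.$$

For fixed $\alpha$, the linear part of $e$ has mean absolute value at most $\alpha\sigma/\sqrt b$. The rest of $e$ is a centered average of $b$ independent Taylor remainders, each bounded by $L\alpha^2n/2$. Its mean absolute value is at most $L\alpha^2n/(2\sqrt b)$. Averaging over the geometric grid gives
$$\mathbb E|e|\le\frac\epsilon{LnJ}\cdot\frac{2V\sigma+V^2\epsilon}{\sqrt b}.$$
Summing (12) over $t$, we obtain
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\epsilon+50\left(\frac{LnJ\Delta}{\epsilon T}+\frac{2V\sigma+V^2\epsilon}{\sqrt b}\right).$$
The assumptions on $T$ and $b$ make this at most $2\epsilon$. On a noiseless problem $e=0$, and the term containing $b$ is absent. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 2.** *Let $h$ be $l$-sparse, and let $u=\Pi h$ with $\Pi$ a uniformly random signed permutation. For every $i$ and every $a\in\mathbb R^n$,*
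$$\mathbb E|u_i|\le\frac{\sqrt l\,\|h\|}n,\qquad\mathbb E\langle a,u\rangle^2=\frac{\|a\|^2\|h\|^2}n,\qquad\mathbb E\Big|\sum_iu_i\Big|\ge\frac{\|h\|}{\sqrt3}.$$
*Every linear function of $u$ is symmetrically distributed.*

*Proof.* We have $\mathbb E|u_i|=\|h\|_1/n$ and $\mathbb E[uu^\top]=\|h\|^2I/n$, and $-u$ has the same law as $u$. The sum $S=\sum_iu_i$ is a Rademacher sum, with $\mathbb ES^2=\|h\|^2$ and $\mathbb ES^4\le3\|h\|^4$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. ∎

**Lemma 3.** *Let $\hat F$ be admissible with parameters $(\hat L,\hat\Delta,\hat\sigma)$, and let $\epsilon>0$. Put $r=\hat L\epsilon/L$ and $F(x;\xi)=\epsilon r\hat F(x/r;\xi)$. Then $F$ is admissible with parameters $(L,\hat L\hat\Delta\epsilon^2/L,\epsilon\hat\sigma)$, and $\nabla f(x)=\epsilon\nabla\hat f(x/r)$. A run of DES on $F$, divided by $r$, is a run on $\hat F$ with all amplitude vectors divided by $r$.*

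*Proof.* The first statements follow from the chain rule. The last holds because multiplying the loss by a positive constant preserves comparisons, and the server update is linear. ∎
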